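# Semidefinite Programming Relaxation for 0-1 Programs with Redundant Inequalities of Limited Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SDP (semidefinite programming) relaxation of a 0-1 program in $n$ variables can be strengthened by quadratic inequalities that are valid for its current continuous relaxation. This paper asks how convex these inequalities have to be. If each round adds all such inequalities whose Hessian has at most $r$ positive eigenvalues, $1\le r\le n$, then the worst-case number of rounds needed to reach the integer hull is exactly $\lceil n/r\rceil$. Convex inequalities of rank at most $r$ already attain this bound. A lower bound of order $n/r$ also holds for Jeroslow's knapsack equation and for sufficiently expanding systems of parity equations with a fixed number $k\ge9$ of variables each. These bounds concern the original variables. After new variables are introduced for all products of two variables, one round with convex inequalities of rank at most one gives the integer hull. The rounds are not claimed to be efficiently computable.

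**Key words:** Semidefinite program, 0-1 program, redundant inequality, lift-and-project method, inertia, integrality gap.

## 1. Introduction

We write $\mathcal S^n_+$ for the cone of $n\times n$ symmetric positive semidefinite matrices, $A\bullet B$ for the trace of $A^TB$, $\mathbf I$ for an identity matrix and $\mathbf 1$ for a vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\|\cdot\|_*$ denotes the sum of the singular values. Let $K\subseteq[0,1]^n$ be a compact convex set. We study the 0-1 program

$$\text{Minimize } d^Tx\ \text{ subject to }\ x\in F\equiv K\cap\{0,1\}^n. \tag{1}$$

Its integer hull is the convex hull $\mathrm{co}F$.

A quadratic function $f(x)=x^TQx+q^Tx+q_0$, with $Q$ symmetric, is *valid* for $K$ if $f\le0$ on $K$. The inequality $f(x)\le0$ is then redundant in (1), but it may strengthen the SDP relaxation. For a family of valid functions, that relaxation consists of the points $x$ for which some $Z$ satisfies

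$$\left.\begin{aligned}
&Z\in\mathcal S^n_+,\qquad Z_{ii}=x_i(1-x_i)\quad(i=1,\ldots,n),\\
&f(x)+Q\bullet Z\le0\quad\text{for every } f\text{ in the family.}
\end{aligned}\right\} \tag{2}$$

The usual matrix variable is $Y=\begin{pmatrix}1&x^T\\x&xx^T+Z\end{pmatrix}$.

Fujie and Kojima [10] characterized the SDP relaxation of a quadratic program by the convex nonnegative combinations of its constraints. In Section 3 of their paper they observed that linear constraints and the equations $x_i^2=x_i$ alone give nothing beyond the linear programming relaxation. They also showed by an example that a redundant strictly convex inequality can create a new cut, and they proposed as a principle that a representation should contain more strict convexity.

To measure this principle, we count the directions in which an inequality is strictly convex. Let

- $C_r(K)$ be the relaxation (2) for all valid $f$ with $Q\in\mathcal S^n_+$ and $\operatorname{rank}Q\le r$;
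- $P_r(K)$ be the relaxation (2) for all valid $f$ such that $Q$ has at most $r$ positive eigenvalues.

In $P_r(K)$ the number of negative eigenvalues is unrestricted. Neither operator limits the number of inequalities, their supports or their coefficients. We write $C_r^t$ and $P_r^t$ for the $t$-fold iterates, and call each application a *round*.

LEMMA 1.1.

*(i) The sets $P_r(K)$ and $C_r(K)$ are compact and convex, and $\mathrm{co}F\subseteq P_r(K)\subseteq C_r(K)\subseteq K$. Both operators preserve inclusions.*

*(ii) $P_0(K)=K$.*

*(iii) $P_1(K)$ is contained in the relaxation $N_+(K,K)$ of Lovász and Schrijver [17], which is (2) for the functions $-\ell_1\ell_2$ with $\ell_1,\ell_2$ affine and nonnegative on $K$.*

*Proof.* Both families contain all valid affine functions, so both relaxations lie in $K$. The conditions (2) define a compact convex set of matrices $Y$, and they hold for $x\in F$ with $Z=O$. A smaller set has more valid functions. This proves (i). For (ii), take $Z$ diagonal and note that $Q\bullet Z\le0$ when $Q$ has no positive eigenvalue. For (iii), a matrix $-(ab^T+ba^T)$ has at most one positive eigenvalue. □

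Earlier rank bounds concern particular ways of producing inequalities. The operator $N_+$ of [17] multiplies a constraint by a bound $x_i\ge0$ or $1-x_i\ge0$. It can need $n$ rounds [8, 11], and examples of the same kind are hard for several stronger operators [2]. It needs a linear number of rounds on random parity systems [1, 7]. Products of two constraints were studied in [13, 20]. Kojima and Tunçel [15] iterated SDP relaxations of general quadratic programs, using such products or spherical inequalities. Dash and Dubey [9] proved linear rank bounds for disjunctive cuts with a fixed number of branches.

A valid inequality with few positive eigenvalues need not factor, and it may involve every variable. We will see that even the convex ones of rank one can achieve in one round what the Lasserre hierarchy cannot achieve at any fixed level. We know of no earlier lower bound that covers them. The purpose of this paper is to determine how the number of rounds depends on $r$.

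## 2. Main Theorems

The first theorem determines the worst case for both operators.

THEOREM 2.1. *Let $1\le r\le n$ and $t=\lceil n/r\rceil$.*

*(i) $C_r^t(K)=P_r^t(K)=\mathrm{co}F$ for every compact convex set $K\subseteq[0,1]^n$.*

*(ii) If $K=\{x\in[0,1]^n:\mathbf 1^Tx\ge(4n^3)^{-n}\}$, then $P_r^{t-1}(K)\ne\mathrm{co}F$.*

Part (i) combines the exact penalty of [21] with the sequential convexification of [3]. The lower bound (ii) is the substantial part, but its example has a very small right-hand side. The next theorem gives the same order for programs with small integer data.

Consider a finite system of parity equations

$$\sum_{i\in V_e}x_i\equiv b_e\pmod 2,\qquad |V_e|=k. \tag{3}$$

For a set $\mathcal J$ of equations, let $V(\mathcal J)=\bigcup_{e\in\mathcal J}V_e$. Fix $\alpha\in(0,1]$.

CONDITION 2.2. We have $k\ge9$, and $|V(\mathcal J)|\ge(k-3/2)|\mathcal J|$ for every set $\mathcal J$ of at most $\alpha n$ equations.

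The system is allowed to be empty.

THEOREM 2.3. *Suppose that (3) satisfies Condition 2.2. Let $K$ be the set of $x\in[0,1]^n$ such that $\mathbf 1^Tx=n/2$ and, for every equation $e$, the subvector $x_{V_e}$ lies in the convex hull of the 0-1 solutions of $e$. There is a constant $c>0$, depending only on $k$ and $\alpha$, such that*

$$\tfrac12\mathbf 1\in P_r^t(K)\quad\text{for all positive integers } r,t\text{ with } rt\le cn.$$

These lower bounds depend on the variables in which the program is written. Define the usual linearization

$$K^\sharp=\bigl\{(x,y):x\in K,\ \max\{0,x_i+x_j-1\}\le y_{ij}\le\min\{x_i,x_j\}\ \ (i<j)\bigr\}.$$

Let $F^\sharp$ be its set of 0-1 points. Then $K^\sharp$ projects onto $K$, and $F^\sharp$ projects onto $F$.

THEOREM 2.4. *$C_1(K^\sharp)=\mathrm{co}F^\sharp$ for every compact convex set $K\subseteq[0,1]^n$.*

The three theorems are proved in Section 4.

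## 3. Some Implications of the Theorems

By Theorem 2.1, one round gives the integer hull of every program in $n$ variables if and only if $r=n$. Thus the principle of [10] holds in a literal sense. All valid quadratic inequalities that are not strictly convex, taken together, can fail to give the integer hull.

Next take the empty system in Theorem 2.3, and let $n$ be odd. We obtain the polytope of Jeroslow [14],

$$K=\{x\in[0,1]^n:\mathbf 1^Tx=n/2\},\qquad F=\emptyset.$$

Every vertex of $K$ has a coordinate equal to $1/2$. Hence the strictly convex inequality

$$\sum_{i=1}^n(x_i^2-x_i)+\tfrac14\le0$$

is valid for $K$, and it alone makes (2) infeasible. In contrast, the center of the cube survives the addition of every valid inequality with at most $cn$ positive eigenvalues. This is so even though sums of those inequalities may be strictly convex. For each $1\le r\le n$, the number of rounds of $C_r$ or $P_r$ that is needed to prove infeasibility lies between $cn/r$ and $\lceil n/r\rceil$.

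Theorem 2.3 also gives an integrality gap. Fix $k\ge9$, $\epsilon>0$ and an integer $D\ge\epsilon^{-2}$. Choose $m=Dn$ equations (3) independently and uniformly. Let $K'$ consist of the $(x,w)\in[0,1]^{n+m}$ satisfying

$$\sum_{i\in V_e}|x_i-a_i|\ge w_e\quad\text{for every } e\text{ and every } a\in\{0,1\}^{V_e}\text{ that violates } e.$$

These inequalities are linear on the cube. Maximizing $\mathbf 1^Tw$ over the 0-1 points of $K'$ is the problem of satisfying as many equations as possible.

COROLLARY 3.1. *There is $c>0$, depending only on $k$ and $D$, such that the following holds with probability tending to one as $n\to\infty$. The integer optimum is at most $(1/2+\epsilon)m$, while the maximum of $\mathbf 1^Tw$ over $P_r^t(K')$ is $m$ for all positive integers $r,t$ with $rt\le cn$.*

*Proof.* By Hoeffding's inequality, the first assertion fails with probability at most $2^n\exp(-2\epsilon^2m)$.

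Let $j\le n/k$ and $s=\lfloor(k-3/2)j\rfloor$. The probability that some $j$ equations involve at most $s$ variables is at most

$$\binom mj\binom ns\Bigl(\frac sn\Bigr)^{kj}\le\bigl(C\sqrt{j/n}\bigr)^j,$$

where $C$ depends only on $k$ and $D$. For small $\alpha$, the sum of these bounds over $1\le j\le\alpha n$ tends to zero. So Condition 2.2 holds with probability tending to one.

For the set $K$ of Theorem 2.3 we have $K\times\{\mathbf 1\}\subseteq K'$. Extending $Z$ by zeros shows that $P_r(K_1)\times\{\mathbf 1\}\subseteq P_r(K_1\times\{\mathbf 1\})$ for every compact convex $K_1\subseteq[0,1]^n$. Hence $(\tfrac12\mathbf 1,\mathbf 1)\in P_r^t(K')$. □

Finally, apply Theorem 2.4 to Jeroslow's polytope. It gives $C_1(K^\sharp)=\emptyset$. On the other hand, Grigoriev [12] proved that a sum-of-squares refutation of $\mathbf 1^Tx=n/2$, $x_i^2=x_i$ needs degree $\Omega(n)$. The same bound holds for $K^\sharp$. Indeed, the substitution $y_{ij}=x_ix_j$ at most doubles degrees, and it turns each new linear constraint into a square modulo the equations $x_i^2=x_i$. So one round of $C_1$ can outperform $\Omega(n)$ levels of the Lasserre hierarchy on a formulation with $O(n^2)$ variables. In particular, Theorem 2.3 cannot be obtained from the known Lasserre lower bounds by a general simulation of our operators.

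## 4. Proofs of Theorems 2.1, 2.3 and 2.4

We use five lemmas. The first gives both upper bounds. The other four serve Theorem 2.3, whose main step is Lemma 4.2.

LEMMA 4.1. *Let $g$ be valid for $K$, with quadratic part $G\in\mathcal S^n_+$ of rank at most $r$. Suppose that $(x,Z)$ satisfies the conditions (2) defining $C_r(K)$, and that $g(x)+G\bullet Z\ge0$. Then $x\in\mathrm{co}\{u\in K:g(u)=0\}$.*

*Proof.* Otherwise some affine function $\ell$ is positive at $x$ and negative on the compact set $\{u\in K:g(u)=0\}$. Then $g<0$ on the compact set $\{u\in K:\ell(u)\ge0\}$. Hence $\ell+Mg$ is valid for $K$ when $M>0$ is large. This function is convex of rank at most $r$, and $(x,Z)$ violates the corresponding inequality in (2). □

For the remaining lemmas, fix a positive integer $r$ and put

$$\delta=\frac1{30},\qquad\beta=10^{-5},\qquad R=\frac{20r}{\beta},\qquad h=7\Bigl(7r+\frac R{\delta^2}\Bigr). \tag{4}$$

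Thus $R$ and $h$ are absolute constants times $r$. The next lemma says that a quadratic function with $r$ positive eigenvalues can be tested on $O(r)$ coordinates together with one short vector.

LEMMA 4.2. *Let $V$ be a finite index set, and let $O\preceq Z\preceq2\mathbf I$ be a symmetric matrix on $\mathbb R^V$ with range $L$. Suppose that $Z_{HH}$ is nonsingular whenever $|H|\le h$, and put*

$$B_H=Z_{VH}Z_{HH}^{-1},\qquad L_H=\{v\in L:v_H=0\},\qquad D_H=\{v\in L_H:\|v\|_\infty\le\delta,\ \|v\|^2\le R\}.$$

*Let $\mathcal H$ be a family of subsets of $V$, closed under intersection, such that every set $H\subseteq V$ with $|H|\le h$ lies in a member of size at most $7|H|$. Let $f$ be a quadratic function on $\mathbb R^V$ whose matrix $Q$ has at most $r$ positive eigenvalues. Assume that*

$$f(v)+Q\bullet B_H(Z_{HH}+E)B_H^T\le0 \tag{5}$$

*for every $H\in\mathcal H$ with $|H|\le h$, every $v\in D_H$, and every symmetric $E$ with zero diagonal and $\|E\|\le\beta$. Then $f(0)+Q\bullet Z\le0$.*

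*Proof.* Put $W_H=Z-B_HZ_{HH}B_H^T$ and $\tau(H)=Q\bullet W_H$. By the properties of Schur complements, $O\preceq W_H\preceq Z$ and the range of $W_H$ lies in $L_H$.

Suppose that $f(0)+Q\bullet Z>0$. Averaging (5) over $v$ and $-v$ gives

$$v^TQv+(B_H^TQB_H)\bullet E<\tau(H) \tag{6}$$

for all $H,v,E$ allowed in (5). In particular $\tau(H)>0$ for these sets $H$. Choose $H_0\in\mathcal H$ to minimize $\tau$ among the members of size at most $7r$, and put $\tau_0=\tau(H_0)>0$.

*We first enlarge $H_0$ so that $\tau$ becomes small.* Let $v^*$ maximize

$$\psi(v)=v^TQv-(\tau_0/R)\|v\|^2$$

over $D_{H_0}$. We have $\psi(0)=0$, whereas (6) gives $\psi(v)<0$ if $v\in D_{H_0}$ and $\|v\|^2=R$. Hence $\|v^*\|^2<R$. At most $R/\delta^2$ coordinates of $v^*$ have absolute value $\delta$. By (4), some $H\in\mathcal H$ with $|H|\le h$ contains these coordinates and $H_0$.

For $u\in L_H$ and small $s>0$, both points $v^*\pm su$ belong to $D_{H_0}$. Therefore $\psi(u)\le0$. The restriction of $Q$ to $L_H$ thus has at most $r$ positive eigenvalues, each at most $\tau_0/R$. Since $O\preceq W_H\preceq2\mathbf I$, we get

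$$\tau(H)\le2r\tau_0/R. \tag{7}$$

*We now shrink $H$ with only a constant-factor loss.* Write $B_H^TQB_H=\Lambda+G$, where $\Lambda$ is diagonal and $G$ has zero diagonal. Choose a symmetric $U$ with $\|U\|\le1$ and $G\bullet U=\|G\|_*$. Let $E$ be $\beta/2$ times the off-diagonal part of $U$. Then $\|E\|\le\beta$, and (6) with $v=0$ yields

$$\|G\|_*\le2\tau(H)/\beta. \tag{8}$$

Take the indices of the $\min\{r,|H|\}$ largest diagonal entries of $\Lambda$. They lie in a member $H_1$ of $\mathcal H$ of size at most $7r$. Intersecting with $H$, we may assume that $H_1\subseteq H$.

We use the Lidskii–Mirsky inequality [6, Section III.4]. It states that $\sum_j|\lambda_j(A)-\lambda_j(A')|\le\|A-A'\|_*$ for symmetric matrices whose eigenvalues are listed in decreasing order. Since $\Lambda+G$ has at most $r$ positive eigenvalues, it gives

$$\sum_{i\in H\setminus H_1}\max\{\Lambda_{ii},0\}\le\|G\|_*. \tag{9}$$

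Let $M=(W_{H_1})_{HH}$. Then $O\preceq M\preceq2\mathbf I$, and $M_{ii}=0$ for $i\in H_1$. From $Z_{VH_1}=B_HZ_{HH_1}$ we obtain $W_{H_1}-W_H=B_HMB_H^T$. Hence, by (9) and (8),

$$\tau(H_1)-\tau(H)=\Lambda\bullet M+G\bullet M\le4\|G\|_*\le8\tau(H)/\beta.$$

Together with (7), this gives

$$\tau_0\le\tau(H_1)\le\frac9\beta\,\tau(H)\le\frac{18r}{\beta R}\,\tau_0=\frac9{10}\,\tau_0,$$

a contradiction. □

LEMMA 4.3. *Let $\Pi$ be an orthogonal projection on $\mathbb R^V$ with $\Pi_{ii}\le\beta/h$ for all $i$, and let $d\in[0.9,1]^V$. There is a symmetric matrix $O\preceq Z\preceq2\mathbf I$ with range $\ker\Pi$ such that*

$$Z_{ii}=d_i,\qquad|Z_{ij}|\le6\beta/h\quad(i\ne j).$$

*If $|H|\le h$, then the off-diagonal part of $Z_{HH}$ has norm at most $6\beta$, and $Z_{HH}\succeq\frac12\mathbf I$. Moreover, $B_H=Z_{VH}Z_{HH}^{-1}$ satisfies*

$$\|B_H\xi\|\le8\sqrt h,\qquad|(B_H\xi)_i|\le\delta\quad(i\notin H) \tag{10}$$

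*for every $\xi\in[-2,2]^H$.*

*Proof.* Let $M$ be the matrix whose entries are the squares of the entries of $\mathbf I-\Pi$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, the absolute row sums of $M-\mathbf I$ are at most $3\beta$. So $M\lambda=d$ has a solution with $\|\lambda-d\|_\infty\le3\beta/(1-3\beta)$. In particular $0<\lambda_i\le2$.

Put $\Lambda=\operatorname{diag}(\lambda)$ and $Z=(\mathbf I-\Pi)\Lambda(\mathbf I-\Pi)$. This matrix has the required range, diagonal and norm. Every entry of $\Pi\Lambda$, $\Lambda\Pi$ and $\Pi\Lambda\Pi$ has absolute value at most $2\beta/h$, by the Cauchy–Schwarz inequality. This proves the bound on $Z_{ij}$, and the assertions on $Z_{HH}$ follow.

Finally, $\|Z_{HH}^{-1}\xi\|\le4\sqrt h$. We have $\|Z_{VH}\|\le2$, and a row of $Z_{VH}$ indexed outside $H$ has norm at most $6\beta/\sqrt h$. Since $24\beta\le\delta$, we obtain (10). □

Part (iii) of the next lemma is the sine transformation of Krivine [16].

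LEMMA 4.4.

*(i) Let $N\ge3$, $b\in\{-1,1\}$ and $\mu\in[-1/3,1/3]^N$. There is a random vector in $\{-1,1\}^N$ with mean $\mu$ whose coordinates always have product $b$.*

*(ii) If $N\ge5$ and $\|\mu\|_\infty\le1/10$, the coordinates in (i) can be made uncorrelated.*

*(iii) If $G$ is symmetric with zero diagonal and $\|G\|\le1/2$, there is a random sign vector $\sigma$ with mean zero and $\mathbb E\,\sigma_i\sigma_j=G_{ij}$ for $i\ne j$.*

*Proof.* By choosing all other coordinates independently first, we may assume that $N=3$ in (i) and $N=5$ in (ii). Give a sign vector $\sigma$ with product $b$ the respective probability

$$\frac14\Bigl(1+\sum_i\mu_i\sigma_i\Bigr),\qquad\frac1{16}\Bigl(1+\sum_i\mu_i\sigma_i+\sum_{i<j}\mu_i\mu_j\sigma_i\sigma_j\Bigr).$$

These numbers are nonnegative. The monomials appearing in each formula are orthonormal under the uniform distribution on the sign vectors with product $b$. Hence the moments are as stated.

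For (iii), put $\Gamma_{ii}=1$ and $\Gamma_{ij}=\sin(\pi G_{ij}/2)$ for $i\ne j$. The operator norm is submultiplicative under entrywise products, so $\|\Gamma-\mathbf I\|\le\sinh(\pi/4)<1$. Let $\sigma$ be the vector of signs of a centered Gaussian vector with covariance $\Gamma$. Then $\mathbb E\,\sigma_i\sigma_j=(2/\pi)\arcsin\Gamma_{ij}=G_{ij}$. □

The last lemma adapts the standard closure and ordering arguments for expanding systems [1, 5, 7]. Assume Condition 2.2. For a set $S$ of variables and a set $\mathcal I$ of equations, put

$$\kappa(S,\mathcal I)=|S|-(k-2)|\mathcal I|.$$

If $V(\mathcal I)\subseteq S$ and $|\mathcal I|\le\alpha n$, then Condition 2.2 implies

$$|\mathcal I|\le2\kappa(S,\mathcal I),\qquad|S|\le2k\,\kappa(S,\mathcal I). \tag{11}$$

Call $(S,\mathcal I)$ *closed* if $V(\mathcal I)\subseteq S$, $|\mathcal I|\le\alpha n/2$, and

$$|V(\mathcal J)\setminus S|\ge(k-2)|\mathcal J|$$

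for every $\mathcal J$ disjoint from $\mathcal I$ with $|\mathcal J|\le\alpha n/2$. The pair $(\emptyset,\emptyset)$ is closed.

For a closed pair, let $V=\{1,\ldots,n\}\setminus S$. Call $H\subseteq V$ *saturated* if every equation outside $\mathcal I$ has either no variable or at least seven variables in $V\setminus H$.

LEMMA 4.5. *Suppose that $(S,\mathcal I)$ is closed and that $h+1\le\alpha n/2$.*

*(i) If $A\subseteq V$ and $\kappa(S,\mathcal I)+|A|\le\alpha n/4$, there is a set $\mathcal J$ disjoint from $\mathcal I$ such that $(S\cup A\cup V(\mathcal J),\mathcal I\cup\mathcal J)$ is closed and its value of $\kappa$ is at most $\kappa(S,\mathcal I)+|A|$.*

*(ii) Any set of at most $\alpha n/2$ equations outside $\mathcal I$ can be ordered so that each equation has at most four variables that lie in $S$ or in earlier equations.*

*(iii) The saturated sets are closed under intersection. Every $H\subseteq V$ with $|H|\le h$ lies in a saturated set of size at most $7|H|$, and at most $h$ equations outside $\mathcal I$ have all their variables in $S\cup H$.*

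*Proof.* (i) Choose $\mathcal J$ maximal among the sets disjoint from $\mathcal I$ that satisfy

$$|\mathcal I\cup\mathcal J|\le\alpha n/2,\qquad|V(\mathcal J)\setminus(S\cup A)|\le(k-2)|\mathcal J|.$$

The second inequality gives the bound on $\kappa$. Suppose that a set $\mathcal J'$ shows that the new pair is not closed. Then $\mathcal J\cup\mathcal J'$ satisfies the second inequality, and $|\mathcal I\cup\mathcal J\cup\mathcal J'|\le\alpha n$. By (11) it also satisfies the first inequality. This contradicts maximality.

(ii) A nonempty such set $\mathcal J$ has at least $(k-2)|\mathcal J|$ variables outside $S$, and these have at most $k|\mathcal J|$ occurrences. So at least $(k-4)|\mathcal J|$ of them occur exactly once. Some equation contains at least $k-4$ of the latter. Put it last and use induction.

(iii) The first assertion follows from the definition. Starting with $H$, repeatedly find an equation outside $\mathcal I$ having between one and six variables outside $S$ and the current set, and add those variables. After $j\le h+1$ steps, closedness gives $7j\le|H|+6j$. Hence the process stops within $|H|$ steps, at a saturated set of size at most $7|H|$. Finally, any $h+1$ equations outside $\mathcal I$ involve at least $7(h+1)$ variables outside $S$. □

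*Proof of Theorem 2.1.* (i) For $S\subseteq\{1,\ldots,n\}$, let

$$K_S=\{x\in K:x_i\in\{0,1\}\ \ (i\in S)\}.$$

If $|S|\le r$, Lemma 4.1 with $g(x)=\sum_{i\in S}(x_i^2-x_i)$ gives $C_r(K)\subseteq\mathrm{co}K_S$. A convex combination of points of the cube has a coordinate equal to 0 or 1 only if all its terms have that coordinate. Hence $(\mathrm{co}K_S)_{S'}\subseteq\mathrm{co}K_{S\cup S'}$. Partitioning the indices into $t$ sets of size at most $r$, we obtain $C_r^t(K)\subseteq\mathrm{co}F$. Lemma 1.1 gives the remaining inclusions.

(ii) Here $F$ consists of all nonzero 0-1 vectors. Put $\epsilon_j=(4n^3)^{j-n}$. We prove the following assertion for $j=0,\ldots,t-1$:

> For every index set $T$ with $|T|\ge jr+1$, the set $P_r^j(K)$ contains a point $x$ supported in $T$ with $\mathbf 1^Tx\le\epsilon_j$.

Since $n\ge(t-1)r+1$ and $\epsilon_{t-1}<1$, this proves (ii). For $j=0$, take $\epsilon_0$ times a unit vector.

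Assume the assertion for some $j<t-1$, and let $|T|\ge(j+1)r+1$. Put $\eta=4n\epsilon_j$, so that $n^2\eta=\epsilon_{j+1}<1$. Let $W$ be the set of 0-1 vectors supported in $T$ that have one or two ones. Give probability $\eta$ to each vector in $W$, and give the remaining probability to the origin. Let $x$ and $Z$ be the mean and covariance of this distribution. They satisfy the first line of (2), and $\mathbf 1^Tx=\eta|T|^2\le\epsilon_{j+1}$.

Let $f$ be valid for $P_r^j(K)$, with at most $r$ positive eigenvalues. We must show that $\mathbb Ef=f(x)+Q\bullet Z$ is nonpositive. Suppose that it is positive. Since $f\le0$ on $W\subseteq F$, we may scale $f$ so that $f(0)=1$. Then $\sum_{w\in W}|f(w)|<1/\eta$. On vectors supported in $T$, write

$$f(u)=1+\sum_ia_iu_i+\sum_{i<l}a_{il}u_iu_l+\sum_i\lambda_i(u_i^2-u_i).$$

With $\mathbf e_i$ denoting the unit vectors, we have

$$a_i=f(\mathbf e_i)-1,\qquad a_{il}=f(\mathbf e_i+\mathbf e_l)-f(\mathbf e_i)-f(\mathbf e_l)+1.$$

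Thus $|a_i|,|a_{il}|\le2/\eta$.

The principal submatrix of $Q$ on the indices in $T$ with $\lambda_i>(n-1)/\eta$ is positive definite by diagonal dominance. So there are at most $r$ such indices. By induction, $P_r^j(K)$ contains a point $u$ that is supported on the other indices of $T$ and has $\mathbf 1^Tu\le\epsilon_j$. At this point,

$$f(u)\ge1-\frac{2\epsilon_j}\eta-\frac{\epsilon_j^2}\eta-\frac{(n-1)\epsilon_j}\eta\ge1-\frac{n+2}{4n}>0.$$

This contradicts validity. □

*Proof of Theorem 2.3.* We replace $x$ by $2x-\mathbf 1$, which does not change the inertia of any quadratic function. The cube becomes $[-1,1]^n$, the linear equation becomes $\mathbf 1^Tx=0$, and the diagonal condition in (2) becomes $Z_{ii}=1-x_i^2$. Each parity equation now prescribes a product of signs. We must show that $0\in P_r^t(K)$.

Put

$$\Delta=6000h/\delta^2,\qquad\gamma=\min\{\alpha/4,\ \delta/(8k)\},\qquad c=\gamma r/\Delta.$$

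By (4), $c$ depends only on $k$ and $\alpha$. The hypothesis $rt\le cn$ means that $t\Delta\le\gamma n$. In particular $h+1\le\alpha n/2$ and $n\ge4h/\beta$.

*Step 1: a chain of convex sets.* A *state* consists of

- a closed pair $(S,\mathcal I)$, with $V=\{1,\ldots,n\}\setminus S$;
- a sign vector $\rho\in\{-1,1\}^S$ that satisfies the equations in $\mathcal I$;
- a vector $z\in[-\delta,\delta]^V$.

Its *weight* is $\kappa(S,\mathcal I)+\|z\|^2/\delta^2$. We consider only states of weight at most $\gamma n$. By (11), such a state has $|S|\le2k\gamma n$, and so $|V|\ge n/2$. Its *point* $x$ is defined by

$$x_S=\rho,\qquad x_V=z+\theta\mathbf 1,\qquad\mathbf 1^Tx=0. \tag{12}$$

The scalar $\theta$ is determined by the last equation, and

$$|\theta|\le\frac{|S|+\sqrt n\,\|z\|}{|V|}\le4k\gamma+2\delta\sqrt\gamma\le\delta.$$

Therefore $|x_i|\le2\delta$ on $V$. Each equation outside $\mathcal I$ has at least seven variables in $V$, so Lemma 4.4(i) shows that $x\in K$.

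For $0\le\omega\le\gamma n$, let $K(\omega)\subseteq K$ be the closed convex hull of the points of states of weight at most $\omega$. We have $0\in K(0)$. By Lemma 1.1(i), it suffices to prove that

$$K(\omega)\subseteq P_r\bigl(K(\omega+\Delta)\bigr)\quad\text{whenever }\omega+\Delta\le\gamma n. \tag{13}$$

The right-hand side is closed and convex. So we fix a state of weight at most $\omega$ and prove that its point $x$ belongs to that set.

*Step 2: the matrix $Z$.* Let $z^\circ$ be the component of $z$ orthogonal to $\mathbf 1$ in $\mathbb R^V$. Then $\|z^\circ\|_\infty\le2\delta$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\mathbf 1,z^\circ\}$ if $\|z^\circ\|^2\ge h/\beta$, and onto $\operatorname{span}\{\mathbf 1\}$ otherwise. In both cases

$$\Pi_{ii}\le1/|V|+4\delta^2\beta/h\le\beta/h.$$

Take $Z$ from Lemma 4.3 with $d_i=1-x_i^2$. Its range $L=\ker\Pi$ satisfies

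$$\mathbf 1^Tu=0,\qquad|z^Tu|\le\sqrt{h/\beta}\,\|u\|\qquad(u\in L). \tag{14}$$

We extend $Z$ and vectors in $\mathbb R^V$ by zeros on $S$. Then $Z$ is positive semidefinite and has the diagonal required in (2).

Let $f$ be valid for $K(\omega+\Delta)$, with at most $r$ positive eigenvalues. We apply Lemma 4.2 to the function $u\mapsto f(x+u)$ on $\mathbb R^V$, taking $\mathcal H$ to be the saturated sets. It remains to verify (5). Fix $H$, $E$ and $v$ as in that lemma. We will construct a random $\xi\in\mathbb R^H$ with mean zero and covariance $Z_{HH}+E$ such that

$$x+B_H\xi+v\in K(\omega+\Delta)\quad\text{always.} \tag{15}$$

Then (5) is the inequality $\mathbb Ef(x+B_H\xi+v)\le0$, and the proof will be complete.

*Step 3: the random vector.* Let $G$ be $\delta^{-2}$ times the off-diagonal part of $Z_{HH}+E$. Then $\|G\|\le7\beta/\delta^2<1/2$. Draw $\sigma\in\{-1,1\}^H$ by Lemma 4.4(iii), and put $\mu=x_H+\delta\sigma$. We have $\|\mu\|_\infty\le3\delta=1/10$.

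Let $\mathcal J_H$ be the set of equations outside $\mathcal I$ whose variables all lie in $S\cup H$. By Lemma 4.5(ii) and (iii), these equations can be ordered so that each has at least $k-4\ge5$ variables outside $S$ and the earlier equations.

Given $\sigma$, construct $\zeta\in\{-1,1\}^H$ by treating the equations in this order. For each equation, use Lemma 4.4(ii) to choose its new variables with the required product, with means $\mu_i$, and without correlations. Choose the remaining coordinates independently with means $\mu_i$. The conditional means never depend on the earlier choices. Hence, given $\sigma$, the coordinates of $\zeta$ are uncorrelated and have mean $\mu$.

It follows that $\mathbb E\zeta=x_H$, and that the covariance of $\zeta_i$ and $\zeta_j$ is $\delta^2G_{ij}$ for $i\ne j$. The variance of $\zeta_i$ is $1-x_i^2=Z_{ii}$. So $\xi=\zeta-x_H$ has mean zero and covariance $Z_{HH}+E$. By construction, $(\rho,\zeta)$ satisfies every equation in $\mathcal I\cup\mathcal J_H$.

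*Step 4: proof of (15).* Fix an outcome $\zeta$. Put $u=B_H\xi+v\in L$ and $x'=x+u$. By (10) and the definition of $D_H$,

$$x'_S=\rho,\qquad x'_H=\zeta,\qquad|x'_i|\le4\delta\ \ (i\in V\setminus H),\qquad\|u\|\le9\sqrt h.$$

Let $A=H\cup\{i\in V:|z_i+u_i|>\delta\}$. Using (14), we obtain

$$\begin{aligned}
\kappa(S,\mathcal I)+|A|+\frac{\|(z+u)_{V\setminus A}\|^2}{\delta^2}
&\le\kappa(S,\mathcal I)+h+\frac{\|z+u\|^2}{\delta^2}\\
&\le\omega+h+\frac{(18/\sqrt\beta+81)h}{\delta^2}\le\omega+\Delta.
\end{aligned}\tag{16}$$

Since $\omega+\Delta\le\alpha n/4$, Lemma 4.5(i) gives a closed pair

$$(S',\mathcal I')=(S\cup A\cup V(\mathcal J),\ \mathcal I\cup\mathcal J).$$

Let $V'$ be the complement of $S'$, and put $z'=(z+u)_{V'}$. Then $\|z'\|_\infty\le\delta$. By (16), every $\rho'\in\{-1,1\}^{S'}$ that satisfies $\mathcal I'$ defines, together with $z'$, a state of weight at most $\omega+\Delta$.

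We choose such a $\rho'$ at random, extending $(\rho,\zeta)$. Order $\mathcal J\setminus\mathcal J_H$ by Lemma 4.5(ii). Since $H$ is saturated, each of these equations has at least seven variables outside $S\cup H$. At least three of them do not occur in earlier equations. Lemma 4.4(i) therefore lets us satisfy the equations in order, giving each newly assigned coordinate the mean $x'_i$. Choose the other unassigned coordinates of $S'$ independently with means $x'_i$.

Let $x''$ be the point of the resulting random state. Then $\mathbb Ex''$ agrees with $x'$ on $S'$. On $V'$, both vectors equal $z'$ plus a multiple of $\mathbf 1$. Both have coordinate sum zero, by (12) and (14). Hence $x'=\mathbb Ex''\in K(\omega+\Delta)$. This proves (15), and with it (13) and the theorem. □

*Proof of Theorem 2.4.* We use a square with geometrically increasing weights, as in the hardness proofs of Pardalos and Vavasis [19] and Matsui [18]. Define

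$$\begin{aligned}
g_{ij}&=(x_i-x_j)^2-x_i-x_j+2y_{ij}\qquad(i<j),\\
g&=\Bigl(\sum_i3^ix_i\Bigr)^2-\sum_i9^ix_i-2\sum_{i<j}3^{i+j}y_{ij}.
\end{aligned}$$

All these functions are convex of rank one. On $K^\sharp$ we have

$$x_i+x_j-2y_{ij}\ge|x_i-x_j|\ge(x_i-x_j)^2,$$

so $g_{ij}$ is valid. We also have $y_{ij}\ge x_j(x_i+x_j-1)$, that is, $x_ix_j-y_{ij}\le x_j(1-x_j)$. Since $2\sum_{i<j}3^i=3^j-3$, it follows that

$$g=-\sum_j9^jx_j(1-x_j)+2\sum_{i<j}3^{i+j}(x_ix_j-y_{ij})\le-\sum_j3^{j+1}x_j(1-x_j).$$

Hence $g$ is valid for $K^\sharp$. It can vanish only when $x$ is a 0-1 vector, and then $(x,y)\in F^\sharp$.

Finally,

$$g+\sum_{i<j}3^{i+j}g_{ij}=\sum_i9^i(x_i^2-x_i)+\sum_{i<j}3^{i+j}(x_i^2-x_i+x_j^2-x_j).$$

Take any solution of the conditions (2) defining $C_1(K^\sharp)$, and evaluate both sides by the rule $f\mapsto f+Q\bullet Z$. The right-hand side gives zero, and each $g_{ij}$ gives a nonpositive value. So $g$ gives a nonnegative value. Lemma 4.1 now shows that $C_1(K^\sharp)\subseteq\mathrm{co}F^\sharp$. The reverse inclusion is part of Lemma 1.1. □

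## 5. Concluding Remarks

The lower bounds apply to every method of generating quadratic inequalities that are valid for the current relaxation and have at most $r$ positive eigenvalues, however much computation the method uses. The upper bounds are not algorithms. Maximizing a convex quadratic function of rank one over a polytope is already NP-hard [19], so it is hard even to recognize the inequalities used by $C_1$.

The constant $c$ obtained in Theorem 2.3 is very small, and the proof does not cover parity equations with fewer than nine variables. We also do not know how many additional variables are needed for the collapse in Theorem 2.4. The formulation $K^\sharp$ uses $\binom n2$ of them, as does the reformulation-linearization technique [4]. It would be useful to have a bound relating their number to $r$ and to the number of rounds.

## References

1. Alekhnovich, M., Arora, S. and Tourlakis, I. (2011), Towards strong nonapproximability results in the Lovász–Schrijver hierarchy, *Computational Complexity* **20**, 615–648.
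2. Au, Y. H. and Tunçel, L. (2018), Elementary polytopes with high lift-and-project ranks for strong positive semidefinite operators, *Discrete Optimization* **27**, 103–129.
3. Balas, E., Ceria, S. and Cornuéjols, G. (1993), A lift-and-project cutting plane algorithm for mixed 0-1 programs, *Mathematical Programming* **58**, 295–324.
4. Sherali, H. D. and Adams, W. P. (1990), A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics* **3**, 411–430.
5. Benabbas, S., Georgiou, K., Magen, A. and Tulsiani, M. (2012), SDP gaps from pairwise independence, *Theory of Computing* **8**, 269–289.
6. Bhatia, R. (1997), *Matrix Analysis*, Springer, New York.
7. Buresh-Oppenheim, J., Galesi, N., Hoory, S., Magen, A. and Pitassi, T. (2006), Rank bounds and integrality gaps for cutting planes procedures, *Theory of Computing* **2**, 65–90.
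8. Cook, W. and Dash, S. (2001), On the matrix-cut rank of polyhedra, *Mathematics of Operations Research* **26**, 19–30.
9. Dash, S. and Dubey, Y. (2021), On polytopes with linear rank with respect to generalizations of the split closure, arXiv:2110.04344.
10. Fujie, T. and Kojima, M. (1997), Semidefinite programming relaxation for nonconvex quadratic programs, *Journal of Global Optimization* **10**, 367–380.
11. Goemans, M. X. and Tunçel, L. (2001), When does the positive semidefiniteness constraint help in lifting procedures?, *Mathematics of Operations Research* **26**, 796–815.
12. Grigoriev, D. (2001), Complexity of Positivstellensatz proofs for the knapsack, *Computational Complexity* **10**, 139–154.
13. Grigoriev, D., Hirsch, E. A. and Pasechnik, D. V. (2002), Complexity of semialgebraic proofs, *Moscow Mathematical Journal* **2**, 647–679.
14. Jeroslow, R. G. (1974), Trivial integer programs unsolvable by branch-and-bound, *Mathematical Programming* **6**, 105–109.
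15. Kojima, M. and Tunçel, L. (2000), Cones of matrices and successive convex relaxations of nonconvex sets, *SIAM Journal on Optimization* **10**, 750–778.
16. Krivine, J.-L. (1979), Constantes de Grothendieck et fonctions de type positif sur les sphères, *Advances in Mathematics* **31**, 16–30.
17. Lovász, L. and Schrijver, A. (1991), Cones of matrices and set-functions and 0-1 optimization, *SIAM Journal on Optimization* **1**, 166–190.
18. Matsui, T. (1996), NP-hardness of linear multiplicative programming and related problems, *Journal of Global Optimization* **9**, 113–119.
19. Pardalos, P. M. and Vavasis, S. A. (1991), Quadratic programming with one negative eigenvalue is NP-hard, *Journal of Global Optimization* **1**, 15–22.
20. Worah, P. (2012), Rank bounds for a hierarchy of Lovász and Schrijver, Electronic Colloquium on Computational Complexity, Report TR12-003.
21. Raghavachari, M. (1969), On connections between zero-one integer programming and concave programming under linear constraints, *Operations Research* **17**, 680–684.
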